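\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\Hlin}{\sH_{\mathrm{lin}}}
\newcommand{\Hrelu}{\sH_{\mathrm{relu}}}
\newcommand{\Hall}{\sH_{\mathrm{all}}}
\newcommand{\tphi}{\tilde{\phi}}
\newcommand{\ladv}{\ell_{\gamma}}

\title{A Shorter Calibration Analysis for Adversarial Robustness}
\author{Claude}
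\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the $\sH$-calibration theorems of
\citet{finer} for the adversarial $0/1$ loss. Their characterizations for
linear and generalized linear models follow, in both directions, from one
identity that separates the even and odd parts of the surrogate. Their
theorem on the supremum-based $\rho$-margin loss follows from comparing a
hypothesis with its negative. The proofs use neither a calibration function
nor quasi-concavity of the inner risk for $\eta\neq\frac12$, and they show
that several of the original assumptions can be dropped.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A classifier is adversarially robust at a labeled point if it predicts the
right label on a whole ball around that point \citep{goodfellow,madry}.
Training algorithms replace the resulting \emph{adversarial $0/1$ loss} by a
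surrogate. A basic test of a surrogate is \emph{$\sH$-calibration}
\citep{steinwart}: at each input, a hypothesis of $\sH$ that is nearly
optimal for the surrogate should be nearly optimal for the adversarial loss.

The study of this property was begun by \citet{bao} and \citet{afmmz}. Our
subject is the paper of \citet{finer}, cited below as AMMZ. After ruling out
convex surrogates, it gives three main positive results. Theorems~13 and~14
of AMMZ determine which \emph{quasi-concave even} losses are calibrated for
linear and for generalized linear models. Theorem~17 shows that the
supremum-based $\rho$-margin loss is calibrated for every symmetric
hypothesis set. The proofs compute Steinwart's calibration function in three
ranges of $\epsilon$ and convert it into conditions for three ranges of the
conditional probability $\eta$. This is done once for symmetric sets and
once for generalized linear models. The conditions are then checked for each
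theorem in turn, for the first two by means of a nine-part lemma on the shape
of the inner risk.

Other proofs of parts of these results are known. The corrigendum of
\citet[Theorem~14]{baocorr} treats linear models independently, again through
the calibration function and quasi-concavity of the inner risk. We know of no
essentially different proof for generalized linear models. For the
supremum-based $\rho$-margin loss, \citet{hbounds} give quantitative bounds
for linear models and one-hidden-layer networks, and
\citet[Appendix~M]{multi} treat a multi-class version over symmetric sets.
The latter is the shortest earlier route to Theorem~17 that we know. It
evaluates the inner risk and its infimum in closed form, using the fact that
only a robustly predicted label has loss below one. \citet{meunier} and
\citet{frank} work mainly with the set of all measurable functions, and
identify $\eta=\frac12$ as the decisive case there.

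\medskip
\noindent\textbf{Contributions.}
We prove all three theorems directly from the definition of calibration,
without appealing to any outside result.

The main simplification concerns Theorems~13 and~14. Both are instances of a
single criterion, Theorem~\ref{thm:criterion}, which rests on the following
observation. The inner risk is the sum of an even term and an odd term. Under
the stated conditions, the hypothesis with the most extreme score in favor of
the likelier label minimizes \emph{each term separately}. A non-robust
hypothesis then loses a fixed amount in the even term, and a robustly wrong
one loses in the odd term. The shape of the sum never has to be studied. As a
by-product, boundedness and continuity of the loss and three side conditions
disappear.

For Theorem~17, we keep the fact used by \citet{multi} but do not evaluate
the optimal risk: it is enough to compare $f$ with $-f$. This is much shorter
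than the proof in AMMZ, and a more modest saving over the multi-class
argument. For completeness we also derive the negative results of AMMZ, and
we note a few auxiliary statements there that need correction.

The decomposition into even and odd parts is not new. It is used for label
noise by \citet{patrini}, losses with constant even part are studied by
\citet{charoenphakdee}, and the even part is central in \citet{bao}. AMMZ
also use monotonicity to reduce a comparison of two particular scores to
$\eta=\frac12$. What we add is that this comparison can be made for all
hypotheses at once, after which the preparatory lemmas are not needed.

\section{Preliminaries}
\label{sec:preliminaries}

The input space $\sX$ is the closed Euclidean unit ball of $\Rset^d$, the
labels are $y=\pm1$, and $\sH$ is a non-empty set of functions from $\Rset^d$
to $\Rset$. It is \emph{symmetric} if it is closed under $f\mapsto-f$. For a
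loss $\ell(f,\bx,y)\geq0$, a point $\bx\in\sX$ and $\eta\in[0,1]$, the
\emph{inner risk} and the \emph{regret} of $f\in\sH$ are
\[
\cC_\ell(f)=\eta\,\ell(f,\bx,+1)+(1-\eta)\,\ell(f,\bx,-1),
\qquad
\Delta\cC_\ell(f)=\cC_\ell(f)-\inf_{h\in\sH}\cC_\ell(h).
\]
We leave $\bx$ and $\eta$ out of the notation. The infimum is finite in every
case considered below.

\begin{definition}[$\sH$-calibration; {\citealp[Definition~2.7]{steinwart}}]
\label{def:calibration}
A loss $\ell$ is \emph{calibrated at $\bx$} with respect to a loss $\ell'$ if,
for each $\eta\in[0,1]$ and $\epsilon>0$, there is $\delta>0$ such that every
$f\in\sH$ with $\Delta\cC_\ell(f)<\delta$ has $\Delta\cC_{\ell'}(f)<\epsilon$.
It is \emph{$\sH$-calibrated} if it is calibrated at every $\bx\in\sX$.
\end{definition}

An inequality $\Delta\cC_\ell\geq c\,\Delta\cC_{\ell'}$ on $\sH$, with $c>0$
allowed to depend on $\bx$ and $\eta$, gives calibration with
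$\delta=c\epsilon$.

\section{Adversarially Robust Classification}
\label{sec:robust}

Fix $\gamma\in(0,1)$ and let $B(\bx)$ be the closed ball of radius $\gamma$
around $\bx$ in $\Rset^d$. From now on, calibration is with respect to the
adversarial $0/1$ loss
\begin{equation}
\label{eq:target}
\ladv(f,\bx,y)=\mathbf{1}\Bigl\{\inf_{\bx'\in B(\bx)}yf(\bx')\leq0\Bigr\}.
\end{equation}
This is the form used in the proofs of AMMZ; see Appendix~\ref{app:remarks}.
A function $\phi\colon\Rset\to\Rset_+$ defines the \emph{margin-based} loss
$\phi(yf(\bx))$, also denoted by $\phi$, and the \emph{supremum-based} loss
$\tphi(f,\bx,y)=\sup_{\bx'\in B(\bx)}\phi(yf(\bx'))$. The
\emph{$\rho$-margin loss}, for $\rho>0$, is
$\phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$.

At most one label $y$ satisfies $\inf_{B(\bx)}yf>0$. We call it the
\emph{robust sign} $\sigma(f)$ of $f$ at $\bx$, and put $\sigma(f)=0$ if there
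is none. Thus $\sigma(-f)=-\sigma(f)$, and $\sigma(f)=y$ implies
$yf(\bx)>0$. The point $\bx$ is \emph{distinguishing} if $\sigma$ takes both
values $+1$ and $-1$ on $\sH$. Put
\[
p_{+1}=\eta,\qquad p_{-1}=1-\eta,\qquad p_0=0,\qquad p^*=\max\{\eta,1-\eta\}.
\]
Then $\cC_{\ladv}(f)=1-p_{\sigma(f)}$, and so
\begin{equation}
\label{eq:regret}
\Delta\cC_{\ladv}(f)\leq p^*-p_{\sigma(f)},
\qquad\text{with equality if $\bx$ is distinguishing.}
\end{equation}
If $\sigma$ vanishes on $\sH$, then so does $\Delta\cC_{\ladv}$, and every
loss is calibrated at $\bx$. If $\ell$ is calibrated at a distinguishing
point, then taking $\epsilon=p^*-p_k$ in Definition~\ref{def:calibration}
gives
\begin{equation}
\label{eq:gap}
\inf_{f\in\sH\colon\sigma(f)=k}\cC_\ell(f)>\inf_{f\in\sH}\cC_\ell(f)
\qquad\text{for each $k\in\{-1,0,+1\}$ with $p_k<p^*$.}
\end{equation}

Besides the set $\Hall$ of all measurable functions, we consider
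\[
\Hlin=\{\bx\mapsto\bw\cdot\bx : \|\bw\|=1\},
\qquad
\sH_g=\{\bx\mapsto g(\bw\cdot\bx)+b : \|\bw\|=1,\ |b|\leq G\},
\]
where $g$ is continuous and non-decreasing. The choice $g(v)=\max\{v,0\}$
gives $\Hrelu$. For these sets we take $d\geq2$, as AMMZ do implicitly, so
that $v=\bw\cdot\bx$ ranges over $[-\|\bx\|,\|\bx\|]$. The case $d=1$ is
discussed in Appendix~\ref{app:remarks}. Since $\bw\cdot\bx'$ ranges over
$[v-\gamma,v+\gamma]$ on $B(\bx)$,
\begin{equation}
\label{eq:range}
\min_{B(\bx)}f=g(v-\gamma)+b,\qquad \max_{B(\bx)}f=g(v+\gamma)+b .
\end{equation}
This also covers $\Hlin$, with $g$ the identity and $b=0$.

\section{\texorpdfstring{$\sH$}{H}-Calibration Analysis}
\label{sec:calibration}

\subsection{Negative results}

Convex surrogates fail because, at $\eta=\frac12$, their inner risk has a
minimizer of robust sign $0$.

\begin{theorem}[AMMZ, Theorems~8, 11 and~10]
\label{thm:negative}
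Let $\phi$ be convex.
\begin{enumerate}
\item If some $f_0\in\sH$ vanishes at a distinguishing point, then $\phi$ is
not $\sH$-calibrated.
\item If $0\in\sH$ and a distinguishing point exists, then $\tphi$ is not
$\sH$-calibrated.
\item Let $\phi$ also be non-increasing. Then $\tphi$ is not
$\Hlin$-calibrated, and it is not $\sH_g$-calibrated when $-G<g(-\gamma)$ and
$g(\gamma)<G$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:negative}, is the convexity argument of AMMZ
with \eqref{eq:gap} in place of the calibration function.

\subsection{Positive results}

\subsubsection{Margin-based losses}

Write $\phi=E-O$, where
\[
E(t)=\frac{\phi(-t)+\phi(t)}{2},\qquad O(t)=\frac{\phi(-t)-\phi(t)}{2}.
\]
The function $O$ is odd, and it is non-decreasing when $\phi$ is
non-increasing. Following \citet{bao}, we call $\phi$ \emph{quasi-concave
even} if $E$ is quasi-concave, that is, $E(t)\geq\min\{E(a),E(a')\}$ whenever
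$a\leq t\leq a'$. Since $E$ is even, this says that $E(t)$ is a
non-increasing function of $|t|$. The next criterion applies to an arbitrary
hypothesis set.

\begin{theorem}
\label{thm:criterion}
Let $\phi$ be non-increasing and quasi-concave even, and fix $\bx\in\sX$.
Suppose that $\sH$ contains $f_{-1},f_0,f_{+1}$ with $\sigma(f_k)=k$, and that
$f_{-1}(\bx)\leq f(\bx)\leq f_{+1}(\bx)$ for all $f\in\sH$. Put
\[
e_{\pm1}=E(f_{\pm1}(\bx)),\qquad
e_0=\inf_{f\in\sH\colon\sigma(f)=0}E(f(\bx)).
\]
Then $\phi$ is calibrated at $\bx$ if and only if $e_0>e_{-1}=e_{+1}$. In that
case, $\Delta\cC_\phi\geq(e_0-e_{+1})\,\Delta\cC_{\ladv}$ on $\sH$ for every
$\eta$.
\end{theorem}

The two characterizations of AMMZ follow by reading off the three numbers
$e_k$. The proofs of Theorem~\ref{thm:criterion} and of its consequences are
in Appendix~\ref{app:margin}.

\begin{theorem}[AMMZ, Theorem~13]
\label{thm:linear}
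A non-increasing, quasi-concave even loss $\phi$ is $\Hlin$-calibrated if and
only if
\[
\phi(\gamma)+\phi(-\gamma)>\phi(r)+\phi(-r)\qquad\text{for all }r\in(\gamma,1].
\]
\end{theorem}

\begin{theorem}[AMMZ, Theorem~14]
\label{thm:glm}
Suppose that $-G<g(-1-\gamma)$ and $g(1+\gamma)<G$, and put
\[
\underline{A}(r)=\min_{|v|\leq r}\bigl(g(v)-g(v+\gamma)\bigr),\qquad
\overline{A}(r)=\max_{|v|\leq r}\bigl(g(v)-g(v-\gamma)\bigr).
\]
A non-increasing, quasi-concave even loss $\phi$ is $\sH_g$-calibrated if and
only if
\[
\min\bigl\{E(\underline{A}(r)),\,E(\overline{A}(r))\bigr\}
>E(g(-r)-G)=E(g(r)+G)\qquad\text{for all }r\in[0,1].
\]
\end{theorem}

AMMZ state these theorems under more assumptions. In both, $\phi$ is bounded
and continuous. The first also requires $\phi(-r)>\phi(r)$ on $(\gamma,1]$,
and the second requires $\phi(g(-r)-G)>\phi(G-g(-r))$ and $g(-r)+g(r)\geq0$ on
$[0,1]$. None of these is used here.

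\begin{corollary}
\label{cor:examples}
The loss $\phi_\rho$ is $\Hlin$-calibrated if and only if $\rho>\gamma$. When
$G>1+\gamma$, a non-increasing, quasi-concave even loss is $\Hrelu$-calibrated
if and only if $E(\gamma)>E(G)=E(G+1)$. For $\phi_\rho$, this means
$\gamma<\rho\leq G$.
\end{corollary}

Theorem~16 of AMMZ gives the linear threshold as $\rho>1$. That condition is
sufficient, but not necessary.

\subsubsection{Supremum-based margin losses}

\begin{theorem}[AMMZ, Theorem~17]
\label{thm:sup}
For every $\rho>0$ and every symmetric hypothesis set $\sH$, the loss
$\tphi_\rho$ is $\sH$-calibrated.
\end{theorem}

The proof, in Appendix~\ref{app:sup}, looks at the \emph{gain}
$1-\cC_{\tphi_\rho}(f)$. A non-robust hypothesis gains nothing, and a robustly
wrong one gains a fixed fraction, less than one, of what its negative gains.
Neither can come close to the best gain in $\sH$.

\section{\texorpdfstring{$\sH$}{H}-Consistency}
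\label{sec:consistency}

For a distribution $\sP$ on $\sX\times\{-1,+1\}$, let $\cR_\ell(f)$ be the
expectation of $\ell(f,\bx,y)$ and let $\cR^*_{\ell,\sH}$ be its infimum over
$\sH$. The loss $\ell$ is \emph{$\sH$-consistent for $\sP$} if every
minimizing sequence of $\cR_\ell$ in $\sH$ is a minimizing sequence of
$\cR_{\ladv}$. AMMZ draw two consistency statements from their calibration
results by citing theorems of \citet{afmmz}. The first has a direct proof,
given in Appendix~\ref{app:consistency}.

\begin{theorem}[AMMZ, Theorem~21]
\label{thm:consistency}
Let $\sH$ be $\Hlin$, or $\sH_g$ as in Theorem~\ref{thm:glm}, and let
$\phi_\rho$ be $\sH$-calibrated. If $\cR^*_{\ladv,\sH}=0$ and
$\cR_{\phi_\rho}(f^*)=\cR^*_{\phi_\rho,\Hall}$ for some $f^*\in\sH$, then
$\phi_\rho$ is $\sH$-consistent for $\sP$.
\end{theorem}

The second, Theorem~22 of AMMZ, asserts that $\tphi_\rho$ is $\sH$-consistent
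for every symmetric $\sH$ under the same two conditions on $\sP$. It does not
hold as stated. Let the label be $+1$, let $\bx$ be uniform on the two points
$0$ and $(\gamma,0,\dots,0)$, and let $\sH=\{\pm f^*,\pm h\}$ with
$f^*(\bx)=\rho(1+x_1/\gamma)$ and $h\equiv\rho/4$. Both conditions hold, as
$\cR_{\ladv}(h)=0$ and $\cR_{\phi_\rho}(f^*)=0$. The $\tphi_\rho$-risks of
$f^*,h,-f^*,-h$ are $\frac12,\frac34,1,1$, yet the minimizer $f^*$ has
$\cR_{\ladv}(f^*)=\frac12$. The conclusion does hold when
$\cR^*_{\tphi_\rho,\sH}=0$, because $\ladv\leq\tphi_\rho$.

\section{Conclusion}

The adversarial loss sees a hypothesis only through its robust sign, so
calibration can be decided by comparing each hypothesis with one well-chosen
competitor. For quasi-concave even losses, the competitor is the hypothesis
with the most extreme score. For the supremum-based $\rho$-margin loss, it is
the negative of the hypothesis. These two comparisons give the positive
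calibration theorems of AMMZ in full, two of them under weaker assumptions.

\appendix

\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:negative}}
\label{app:negative}

\begin{proof}
Take $\eta=\frac12$. By \eqref{eq:gap} with $k=0$, it suffices to find a
distinguishing point at which the inner risk has a minimizer of robust sign
$0$. Convexity gives $\cC_{\tphi}(f)\geq\cC_\phi(f)\geq\phi(0)$ for all $f$.
Part~1 follows from $\cC_\phi(f_0)=\phi(0)$, and part~2 from
$\cC_{\tphi}(0)=\phi(0)$.

For part~3, monotonicity, \eqref{eq:range} and convexity give
\[
\cC_{\tphi}(f)
=\frac{\phi(g(v-\gamma)+b)+\phi(-g(v+\gamma)-b)}{2}
\geq\phi\Bigl(\frac{g(v-\gamma)-g(v+\gamma)}{2}\Bigr).
\]
If $b=-\frac12(g(v-\gamma)+g(v+\gamma))$, then equality holds and
$\sigma(f)=0$. For $\Hlin$, any unit vector $\bx$ is distinguishing, the bound
equals $\phi(-\gamma)$ for all $f$, and $v=0$ attains it. For $\sH_g$, the
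choices $b=\pm G$ show that $\bx=0$ is distinguishing. There $v=0$ for all
$f$, and the required $b$ lies in $(-G,G)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:criterion}, \ref{thm:linear}
and~\ref{thm:glm} and Corollary~\ref{cor:examples}}
\label{app:margin}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Given $\eta$, let $y$ be a label with $p_y=p^*$ and let $s=p_y-p_{-y}\geq0$.
For $f\in\sH$, put $t=yf(\bx)$ and $u=yf_y(\bx)$, so that $t\leq u$ and $u>0$.
Then $\cC_\phi(f)=p_y\phi(t)+p_{-y}\phi(-t)=E(t)-sO(t)$, and therefore
\begin{equation}
\label{eq:split}
\cC_\phi(f)-\cC_\phi(f_y)
=\bigl[E(t)-e_y\bigr]+s\,\bigl[O(u)-O(t)\bigr].
\end{equation}
The second bracket is non-negative because $O$ is non-decreasing. Also,
$E(t)=E(f(\bx))\geq\min\{e_{-1},e_{+1}\}$ by quasi-concavity.

\emph{Sufficiency.} Let $e_{-1}=e_{+1}$ and $\kappa=e_0-e_y>0$. Both brackets
in \eqref{eq:split} are now non-negative. Moreover $O(u)\geq\kappa$, because
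\[
e_0\leq E(f_0(\bx))\leq E(0)=\phi(0)\leq\phi(-u)=e_y+O(u).
\]
We compare \eqref{eq:split} with \eqref{eq:regret}.
\begin{itemize}
\item If $\sigma(f)=y$, then $\Delta\cC_{\ladv}(f)=0$.
\item If $\sigma(f)=0$, then $\Delta\cC_{\ladv}(f)\leq1$ and the first bracket
is at least $\kappa$.
\item If $\sigma(f)=-y$, then $\Delta\cC_{\ladv}(f)=s$. Here $t<0$, so
$O(t)\leq0$ and the second bracket is at least $\kappa$.
\end{itemize}
In each case,
$\Delta\cC_\phi(f)\geq\cC_\phi(f)-\cC_\phi(f_y)\geq\kappa\,\Delta\cC_{\ladv}(f)$.

\emph{Necessity.} Let $\phi$ be calibrated at $\bx$, which is distinguishing.
At $s=0$ we have $\cC_\phi(f)=E(f(\bx))$, so \eqref{eq:gap} with $k=0$ gives
$e_0>\min\{e_{-1},e_{+1}\}$. It remains to exclude $e_y>e_{-y}$ for a label
$y$. In that case, take $p_y=(1+s)/2$ with $s>0$ so small that
$\cC_\phi(f_y)>\cC_\phi(f_{-y})$ still holds. If $\sigma(f)=y$, then
$0<t\leq u$, so both brackets in \eqref{eq:split} are non-negative and
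$\cC_\phi(f)\geq\cC_\phi(f_y)>\cC_\phi(f_{-y})$. Hence the strict inequality
in \eqref{eq:gap} holds for $k=y$. By calibration it also holds for $k=0$ and
$k=-y$. This is impossible, since the three classes cover $\sH$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $r=\|\bx\|$. By \eqref{eq:range}, $\sigma(f)=0$ exactly when
$|v|\leq\gamma$. If $r\leq\gamma$, then $\sigma$ vanishes on $\Hlin$ and
$\phi$ is calibrated at $\bx$. If $r>\gamma$, then
Theorem~\ref{thm:criterion} applies with $f_{\pm1}$ given by $v=\pm r$, and we
have $e_{\pm1}=E(r)$ and $e_0=E(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
Let $r=\|\bx\|$. The hypotheses $f_{\pm1}$ given by $(v,b)=\pm(r,G)$ have the
largest and the smallest score at $\bx$. By \eqref{eq:range} and the bounds on
$g$, their robust signs are $\pm1$. Thus $e_{+1}=E(g(r)+G)$ and
$e_{-1}=E(g(-r)-G)$. Again by \eqref{eq:range}, $\sigma(f)=0$ exactly when
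$b\in[-g(v+\gamma),-g(v-\gamma)]$, which is a non-empty subinterval of
$[-G,G]$. Among these hypotheses, the score $g(v)+b$ has minimum
$\underline{A}(r)$ and maximum $\overline{A}(r)$. By quasi-concavity,
$e_0=\min\{E(\underline{A}(r)),E(\overline{A}(r))\}$. Now apply
Theorem~\ref{thm:criterion}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
For $\Hrelu$ we have $g(-r)=0$, $g(r)=r$, $\underline{A}(r)=-\gamma$ and
$\overline{A}(r)=\min\{r,\gamma\}$. The condition of Theorem~\ref{thm:glm}
becomes $E(\gamma)>E(G)=E(G+r)$, and the case $r=1$ implies the others. For
$\phi_\rho$ we have $2E(t)=1+\phi_\rho(|t|)$, which is strictly decreasing on
$[0,\rho]$ and constant on $[\rho,\infty)$. Substituting this in the last
condition and in Theorem~\ref{thm:linear} gives the two ranges of $\rho$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sup}}
\label{app:sup}

\begin{proof}
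Fix $\bx$ and $\eta$, and define the gain of $f$ and the best gain by
\[
Q(f)=1-\cC_{\tphi_\rho}(f)=\sum_{y=\pm1}p_y\bigl(1-\tphi_\rho(f,\bx,y)\bigr),
\qquad Q^*=\sup_{f\in\sH}Q(f).
\]
The factor $1-\tphi_\rho(f,\bx,y)$ is positive if $\inf_{B(\bx)}yf>0$, that
is, if $\sigma(f)=y$, and it is zero otherwise. It does not change when
$(f,y)$ is replaced by $(-f,-y)$. If $\sigma$ vanishes on $\sH$, there is
nothing to prove. Otherwise, by symmetry, $\sigma$ takes both values $\pm1$,
and so $Q^*>0$.

Let $\Delta\cC_{\ladv}(f)>0$, so that $p_{\sigma(f)}<p^*$ by
\eqref{eq:regret}. Then
\[
Q(f)=\frac{p_{\sigma(f)}}{p^*}\,Q(-f).
\]
Indeed, both sides vanish if $\sigma(f)=0$. Otherwise, negating $f$ moves its
only non-zero factor from the weight $p_{\sigma(f)}$ to the weight $p^*$.
Since $Q(-f)\leq Q^*$ and $p^*\leq1$, we obtain from \eqref{eq:regret} that
\[
\Delta\cC_{\tphi_\rho}(f)=Q^*-Q(f)
\geq Q^*\,\frac{p^*-p_{\sigma(f)}}{p^*}
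\geq Q^*\,\Delta\cC_{\ladv}(f).
\]
Thus $\delta=Q^*\epsilon$ satisfies Definition~\ref{def:calibration}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{app:consistency}

\begin{proof}
For $f\in\sH$, the measurable function $\rho\operatorname{sign}(f)$ has
$\phi_\rho$-risk at most $\cR_{\ladv}(f)$. Hence $\cR^*_{\phi_\rho,\Hall}=0$,
and $f^*$ shows that $\cR^*_{\phi_\rho,\sH}=0$. Let $A=\gamma$ for $\Hlin$ and
$A=\max\{\overline{A}(1),-\underline{A}(1)\}$ for $\sH_g$. The strict
inequality in Theorem~\ref{thm:linear} or~\ref{thm:glm} at $r=1$ gives
$\phi_\rho(A)>0$. If $\ladv(f,\bx,y)=1$, then either $\sigma(f)=0$ and
$|f(\bx)|\leq A$, or $yf(\bx)<0$. In both cases
$\phi_\rho(yf(\bx))\geq\phi_\rho(A)$. Thus
$\cR_{\ladv}(f)\leq\cR_{\phi_\rho}(f)/\phi_\rho(A)$, which tends to $0$ along
any minimizing sequence of $\cR_{\phi_\rho}$.
\end{proof}

\section{Remarks on the Assumptions}
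\label{app:remarks}

The proofs above do not depend on these remarks.

\paragraph{Quasi-concavity of the inner risk.}
Lemma~24 of AMMZ, following \citet{bao}, states that
$\eta\phi(t)+(1-\eta)\phi(-t)$ is quasi-concave in $t$ for every $\eta$. This
does not follow from quasi-concavity of $E$; compare Assumption~A and
Appendix~F of \citet{baocorr}. For example, let $\phi$ interpolate linearly
between $(-2,3)$, $(-1,2)$, $(0,2)$ and $(2,0)$, and be constant on either
side of $[-2,2]$. Then $2E(t)=4-\min\{|t|,1\}$, but for $\eta=\frac34$ the
inner risk takes the values $\frac94,\frac74,2$ at $t=-2,-1,0$. Our proofs use
quasi-concavity only at $\eta=\frac12$, so Theorems~\ref{thm:linear}
and~\ref{thm:glm} hold with or without the stronger property. In particular,
this $\phi$ is $\Hlin$-calibrated.

\paragraph{Two forms of the adversarial loss.}
AMMZ introduce $\ladv$ as $\sup_{\bx'\in B(\bx)}\mathbf{1}\{yf(\bx')\leq0\}$
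and identify it with \eqref{eq:target}. The two agree whenever the infimum is
attained, and so for all continuous $f$. With the supremum form and $\sigma$
defined accordingly, the proof of Theorem~\ref{thm:sup} still works wherever
$Q^*>0$, which covers $\Hall$. For arbitrary symmetric sets, the form
\eqref{eq:target} is needed. Indeed, if $\sH=\{f,-f\}$ with $f>0$ and
$\inf_{B(\bx)}f=0$, then $\tphi_\rho$ is identically $1$ at $\bx$, while the
supremum form separates $f$ from $-f$.

\paragraph{Dimension one.}
For $d=1$, the set $\Hlin$ has two elements and every strictly decreasing loss
is calibrated, so the restriction to $d\geq2$ is needed for linear models.
Theorem~\ref{thm:glm} remains true for $d=1$. The numbers $e_{\pm1}$ are
unchanged and $e_0$ can only increase, which gives sufficiency and the
necessity of the equality. For the strict inequality, let $|v|\leq r$ and
apply Theorem~\ref{thm:criterion} at the point $\bx=v$. This gives
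$E(g(v)-g(v\pm\gamma))>E(g(|v|)+G)\geq E(g(r)+G)$.

\end{document}
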